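# How hard is it to control a group by partitioning it?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group control by partitioning of individuals (GCPI), an external agent splits a society in two so that a given set $S$ of individuals is socially qualified after a two-stage selection. Yang and Dimitrov classified the complexity of group control for the consent rules and two procedural rules, leaving open GCPI for the consensus-start-respecting rule (CSR). We settle this case and classify GCPI for all of these rules and every fixed size of $S$. For CSR the problem is NP-complete already when $|S|=1$. For a consent rule with fixed quotas $s\ge1$ and $t\ge2$, it is polynomial-time solvable if $s\le2$ and $|S|=1$, and NP-complete for every other choice of $s$ and $|S|$. In the polynomial case the exponent is $O(t^2)$, and this order is optimal under the Exponential Time Hypothesis. For CSR with $S$ unrestricted, GCPI is polynomial-time solvable when at most three individuals qualify themselves, and NP-complete when four do. The destructive variant for CSR is polynomial-time solvable on all profiles.

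## 1 Introduction

Suppose that the agents of a multi-agent system must decide which of them are fit for some role. Each agent reports an opinion on every agent, herself included, and a social rule turns the reports into a set of socially qualified agents. This is the *group identification* model of Kasher and Rubinstein [9]. Its best-known rules are the consent rules $f^{(s,t)}$ [10], the consensus-start-respecting rule $f^{CSR}$, and the liberal-start-respecting rule $f^{LSR}$ [4].

Following the study of electoral control [1], Yang and Dimitrov [11] asked how hard it is to make a given set $S$ socially qualified by adding individuals (GCAI), deleting individuals (GCDI), or partitioning the individuals (GCPI). Their main result classifies each pair of a rule and a control type as immune, polynomial-time solvable, or NP-hard, with one exception: GCPI for $f^{CSR}$. For consent rules they proved that GCPI is NP-hard whenever $t\ge2$, using sets $S$ of unbounded size. For bounded $|S|$ they proved hardness only when $s\ge3$ and $t=2$.

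In this paper we fill the missing entry and determine the complexity of GCPI for each of these rules and every fixed value of $|S|$. Table 1 gives the classification. In particular, whenever one of these rules can be controlled by partitioning at all, two distinguished individuals suffice for NP-completeness.

**Table 1.** The complexity of GCPI for fixed quotas. Here "I" means immune, "P" polynomial-time solvable, and "NP-c" NP-complete. Bold entries are new (Theorems 1–3). The others are from [11] or follow from it by padding.

| size of $S$ | $f^{(s,1)}$ | $s\le2$, $t\ge2$ | $s\ge3$, $t=2$ | $s\ge3$, $t\ge3$ | $f^{CSR}$ | $f^{LSR}$ |
|---|---|---|---|---|---|---|
| $1$ | I | **P** | NP-c | **NP-c** | **NP-c** | I |
| any fixed $\mu\ge2$ | I | **NP-c** | NP-c | **NP-c** | **NP-c** | I |
| unrestricted | I | NP-c | NP-c | NP-c | **NP-c** | I |

Three further results locate the boundary of tractability more precisely.

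- With $S$ unrestricted, GCPI for $f^{CSR}$ is polynomial-time solvable when at most three individuals qualify themselves, and NP-complete when four do (Theorem 4).
- Destructive control by partitioning, in which all members of $S$ are to be socially disqualified, is polynomial-time solvable for $f^{CSR}$ (Theorem 5).
- Our algorithm for $s\le2$ and $|S|=1$ takes time $n^{O(t^2)}$ on $n$ individuals. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(t^2)$ (Theorem 6).

Several papers have continued the work in [11]. Erdélyi, Reger, and Yang [5] introduced destructive control and bribery in this model, and further bribery problems are treated in [2, 6]. Yang and Dimitrov studied control on restricted domains [12, 13]. They also proved that GCAI for both procedural rules is fixed-parameter tractable with respect to $|S|$ [13], answering another question of [11]. Junker's survey [8, Table 2] still lists GCPI for $f^{CSR}$ as open. We know of no later solution, nor of an earlier classification of its destructive variant.

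Section 2 contains the definitions. Section 3 deals with consent rules and Section 4 with procedural rules. Section 5 turns to parameterized complexity, and Section 6 concludes.

## 2 Basic notation and definitions

### 2.1 Social rules

Let $N$ be a set of $n$ individuals. A *profile* is a map $\varphi:N\times N\to\{0,1\}$. Individual $a$ *qualifies* $b$ if $\varphi(a,b)=1$, and *disqualifies* $b$ otherwise. The qualifiers and disqualifiers of $a$ form the sets
$$Q(a)=\{b\in N\mid\varphi(b,a)=1\},\qquad D(a)=N\setminus Q(a).$$
A profile is determined by giving one of these two sets for each $a$. We call $a$ *self-qualifying* if $a\in Q(a)$, and *self-disqualifying* otherwise.

A *social rule* $f$ assigns to $\varphi$ and each $T\subseteq N$ a set $f(\varphi,T)\subseteq T$ of *socially qualified* individuals. We abbreviate it to $f(T)$.

A *path in $T$* is a sequence of one or more distinct members of $T$, each of whom qualifies the next. If there is such a path from $a$ to $b$, then $b$ is *reachable from $a$ in $T$*. A *root* of $T$ is an individual $r\in T$ with $T\subseteq Q(r)$. Every root is self-qualifying.

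**Consent rules $f^{(s,t)}$.** Let $s,t$ be positive integers. A self-qualifying $a\in T$ belongs to $f^{(s,t)}(T)$ if and only if $|Q(a)\cap T|\ge s$. A self-disqualifying $a\in T$ belongs to it if and only if $|D(a)\cap T|\le t-1$. As in [11], the quotas do not depend on $T$, and no upper bound is placed on $s+t$.

**Consensus-start-respecting rule $f^{CSR}$.** The set $f^{CSR}(T)$ consists of the individuals reachable in $T$ from some root of $T$.

**Liberal-start-respecting rule $f^{LSR}$.** The set $f^{LSR}(T)$ consists of the individuals reachable in $T$ from some self-qualifying member of $T$.

### 2.2 Group control

Let $(U,W)$ be a partition of $N$ into two possibly empty *sides*. Throughout the paper we write
$$V=f(U)\cup f(W),$$
and likewise $V'$ for a partition $(U',W')$. The members of $V$ *survive*, and all other individuals are *eliminated*.

**Group Control by Partitioning of Individuals (GCPI)**

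*Input:* $(N,\varphi,S)$ with $\emptyset\ne S\subseteq N$ and $S\not\subseteq f(N)$.

*Question:* Is there a partition $(U,W)$ with $S\subseteq f(V)$?

**Destructive Group Control by Partitioning of Individuals (DGCPI)**

*Input:* $(N,\varphi,S)$ with $S\subseteq N$ and $S\cap f(N)\ne\emptyset$.

*Question:* Is there a partition $(U,W)$ with $S\cap f(V)=\emptyset$?

A partition with the required property is a *solution*. Solutions can be checked in polynomial time, so both problems are in NP for all our rules. A rule is *immune* to GCPI if no instance has a solution. The rules $f^{(s,1)}$ and $f^{LSR}$ are immune to GCPI [11, Theorems 1, 2 and 7].

### 2.3 Some NP-hard problems

**3-Satisfiability (3-SAT)**

*Input:* A nonempty set $X$ of variables and a nonempty collection $C$ of clauses, each a set of at most three literals.

*Question:* Does some truth assignment satisfy every clause?

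This problem is NP-complete. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $2^{o(|X|+|C|)}$ [7].

In our reductions from 3-SAT, every literal is an individual. The formula is satisfiable whenever some partition $(U,W)$ has the following property:

$(\ast)$ $W$ contains a literal of every clause, and $U$ contains $x$ or $\bar x$ for every $x\in X$.

Indeed, all literals in $W$ can then be made true simultaneously.

**Multicolored Independent Set (MIS)**

*Input:* A graph on $\nu$ vertices whose vertex set is partitioned into $k$ classes.

*Question:* Is there an independent set with one vertex from each class?

This problem is W[1]-hard with respect to $k$. Under ETH, it cannot be solved in time $\gamma(k)\nu^{o(k)}$ for any computable function $\gamma$ [3, Chapters 13 and 14].

## 3 Consent rules

In this section $f=f^{(s,t)}$ with $t\ge2$.

### 3.1 Polynomial-time solvability

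When $s\le2$, a self-qualifying individual can be eliminated only by moving all her other qualifiers to the opposite side. With one distinguished individual, this leaves only boundedly many choices to be guessed.

**Theorem 1.** *For $s\in\{1,2\}$ and $t\ge2$, GCPI for $f^{(s,t)}$ with $|S|=1$ is solvable in time $n^{t(t-1)+O(1)}$.*

*Proof.* Let $S=\{w\}$. If $w$ is self-qualifying, then $w\notin f(N)$ gives $|Q(w)|<s$, and the answer is NO. So assume $w\in D(w)$. A partition $(U,W)$ with $w\in U$ is then a solution if and only if
$$|D(w)\cap U|\le t-1\quad\text{and}\quad|D(w)\cap V|\le t-1.\tag{1}$$

The algorithm runs through all $Y,Z\subseteq N$ with $|Y|\le t-1$ and $|Z|\le(t-1)^2$. For each pair it forms
$$U'=Z\cup\bigcup_{\substack{a\in D(w)\setminus(Y\cup Z)\\ \varphi(a,a)=1}}\bigl(Q(a)\setminus\{a\}\bigr),\qquad W'=N\setminus U'.$$
It answers YES if one of these partitions is a solution. The running time is as claimed, and a YES answer is correct.

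Conversely, let $(U,W)$ be a solution with $w\in U$. Put $Y=D(w)\cap V$. Let $Z$ consist of $D(w)\cap U$ together with, for each eliminated self-disqualifying $a\in D(w)\cap U$, some $t-1$ members of $(D(a)\cap U)\setminus\{a\}$. Since $w$ survives, (1) shows that there are at most $t-2$ such individuals $a$. Hence $|Y|\le t-1$ and
$$|Z|\le(t-1)+(t-2)(t-1)=(t-1)^2.$$

Consider the partition $(U',W')$ formed from this pair. The set $D(w)\setminus(Y\cup Z)$ consists of the eliminated members of $D(w)\cap W$. If such a member $a$ is self-qualifying, then $s=2$ and $Q(a)\setminus\{a\}\subseteq U$. Therefore
$$D(w)\cap U\subseteq Z\subseteq U'\subseteq U,$$
so every member of $D(w)$ keeps her side. Moreover, every $a\in D(w)\setminus Y$ is still eliminated:

- If $a\in U$ is self-disqualifying, she has $t$ disqualifiers in $Z\subseteq U'$.
- If $a\in U$ is self-qualifying, she gains no qualifier on her side, because $U'\subseteq U$.
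- If $a\in W$ is self-disqualifying, she loses no disqualifier on her side, because $W\subseteq W'$.
- If $a\in W$ is self-qualifying, then $s=2$ and all her other qualifiers lie in $U'$.

Thus $w\in U'$, $D(w)\cap U'=D(w)\cap U$, and $D(w)\cap V'\subseteq Y$. By (1), $(U',W')$ is a solution. ∎

### 3.2 NP-hardness

A self-disqualifying member of $S$ tolerates $t-2$ other disqualifiers in each of the two stages. The following gadget uses up both allowances without enlarging $S$.

Call $p$ *stable* if $D(p)=\{p\}$. Since $t\ge2$, a stable individual is socially qualified in every set containing her. Call $w$ an *anchor with sets $P,G,O$* if

1. $D(w)$ is the disjoint union of $\{w\}$, $P$, $G$ and $O$, where $|P|=|G|=t-2$;
2. all members of $P$ are stable; and
3. if $t\ge3$, some $g\in G$ satisfies $G\cup\{w\}\subseteq D(g)$ and $|D(g)|=t$.

**Lemma 1.** *Let $w$ be an anchor with sets $P,G,O$, and let $(U,W)$ be a partition with $w\in U$. Then $w\in f(V)$ if and only if $G\subseteq U$, $P\cup O\subseteq W$, and all members of $G\cup O$ are eliminated.*

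*Proof.* $(\Rightarrow)$ The $t-1$ members of $\{w\}\cup P$ survive and disqualify $w$. So all members of $G\cup O$ are eliminated. If $t\ge3$, the individual $g$ of condition 3 is eliminated only when all her $t$ disqualifiers are on her side. This gives $G\subseteq U$, which is trivial for $t=2$. Now $U$ contains the $t-1$ disqualifiers $\{w\}\cup G$ of $w$. Since $w$ survives, $P\cup O\subseteq W$.

$(\Leftarrow)$ We have $D(w)\cap U=\{w\}\cup G$, so $w$ survives. We also have $D(w)\cap V=\{w\}\cup P$, so $w\in f(V)$. ∎

We combine anchors with two devices from [11, Theorems 5 and 10]. Eliminating a self-disqualifying individual expresses an "at least one" condition. Eliminating a self-qualifying individual with $s-3$ dummy qualifiers expresses an "at most one" condition.

**Theorem 2.** *Fix $s\ge1$, $t\ge2$ and $\mu\ge1$ such that $s\ge3$ or $\mu\ge2$. Then GCPI for $f^{(s,t)}$ with $|S|=\mu$ is NP-complete.*

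*Proof.* We reduce from 3-SAT. By *creating the anchor $w_i$* we mean adding an individual $w_i$, a stable individual $h_i$, a set $P_i$ of $t-2$ stable individuals, and a set $G_i$ of $t-2$ individuals, with
$$D(g)=G_i\cup\{w_i,h_i\}\quad(g\in G_i),\qquad D(w_i)=\{w_i\}\cup P_i\cup G_i\cup O_i.$$
The set $O_i$ is specified below. It is always nonempty, so $w_i\notin f(N)$. If $G_i\cup\{w_i,h_i\}$ lies on one side, all members of $G_i$ are eliminated.

Given $(X,C)$, make every literal a stable individual and create the anchor $w_1$. Add an individual $a_x$ for each $x\in X$, and an individual $a_c$ for each $c\in C$, with
$$D(a_c)=\{a_c\}\cup P_1\cup c.$$
If $\{a_c\}\cup P_1\subseteq W$, then $a_c$ is eliminated exactly when $W$ contains a literal of $c$.

**Case $s\ge3$ and $\mu=1$.** Add a set $B$ of $s-3$ individuals with $Q(b)=\{b\}$ for all $b\in B$. They are eliminated under every partition. Put
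$$Q(a_x)=\{a_x,x,\bar x\}\cup B,\qquad O_1=B\cup\{a_x\mid x\in X\}\cup\{a_c\mid c\in C\},$$
and $S=\{w_1\}$. If $\{a_x\}\cup B\subseteq W$, then $a_x$ is eliminated exactly when $U$ contains $x$ or $\bar x$.

$(\Rightarrow)$ Given a satisfying assignment, let $U$ consist of $\{w_1,h_1\}\cup G_1$ and the false literals. Then $P_1\cup O_1\subseteq W$, and all members of $G_1\cup O_1$ are eliminated. By Lemma 1, this is a solution.

$(\Leftarrow)$ Let $(U,W)$ be a solution with $w_1\in U$. By Lemma 1, $P_1\cup O_1\subseteq W$ and all members of $O_1$ are eliminated. Hence $(\ast)$ holds.

**Case $s\ge1$ and $\mu=2$.** Create a second anchor $w_2$ and add an individual $e$. Put
$$D(e)=\{e,w_2\}\cup P_1,\qquad D(a_x)=\{a_x,x,\bar x\}\cup P_2,$$
$$O_1=\{e\}\cup\{a_c\mid c\in C\},\qquad O_2=\{a_x\mid x\in X\},\qquad S=\{w_1,w_2\}.$$

$(\Rightarrow)$ Given a satisfying assignment, let $U$ consist of $\{w_1,h_1\}\cup G_1\cup P_2\cup O_2$ and the false literals. Then $W$ consists of $\{w_2,h_2\}\cup G_2\cup P_1\cup O_1$ and the true literals. Each member of $G_1\cup G_2\cup O_1\cup O_2$ is self-disqualifying and has at least $t$ disqualifiers on her side. Lemma 1, applied to each anchor, gives $S\subseteq f(V)$.

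$(\Leftarrow)$ Let $(U,W)$ be a solution with $w_1\in U$. By Lemma 1, $P_1\cup O_1\subseteq W$ and all members of $O_1$ are eliminated. So $W$ contains a literal of every clause. Since $e\in W$ is eliminated and $|D(e)|=t$, we also have $w_2\in W$. Applying Lemma 1 to $w_2$ with the sides exchanged shows that $P_2\cup O_2\subseteq U$ and that every $a_x$ is eliminated. Thus $U$ contains $x$ or $\bar x$ for every $x$, and $(\ast)$ holds.

**Case $\mu>2$.** Add $\mu-2$ stable individuals to both $N$ and $S$ in the previous construction, keeping all existing sets $D(a)$ unchanged. The new individuals affect nobody else's status, and they belong to $f(V)$ under every partition. ∎

## 4 Procedural rules

Since $f^{LSR}$ is immune to GCPI, we let $f=f^{CSR}$ throughout this section. A set $T$ has a root if and only if $f(T)\ne\emptyset$. Also, if a member of $f(T)$ qualifies $b\in T$, then $b\in f(T)$. We use these facts and the next lemma freely. Part (a) is Lemma 1 of [13].

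**Lemma 2.** *Let $r$ be a root of $T$.*

(a) *$f(T)$ is the set of individuals reachable from $r$ in $T$.*

(b) *Any two members of $f(T)$ are reachable from each other in $f(T)$, and $f(f(T))=f(T)$.*

(c) *If $T\subseteq T'\subseteq Q(r)$, then $f(T)\subseteq f(T')$.*

*Proof.* Part (a) holds because $r$ qualifies every root of $T$. A path in $T$ starting at $r$ stays in $f(T)$, and every member of $f(T)$ qualifies $r$, which gives (b). For (c), note that $r$ is also a root of $T'$. ∎

We now answer the open question of [11]. The reduction forces the agent to keep a path on one side while leaving the other side without a root.

**Theorem 3.** *For every fixed $\mu\ge1$, GCPI for $f^{CSR}$ with $|S|=\mu$ is NP-complete.*

*Proof.* Let $(X,C)$ be a 3-SAT instance with $X=\{x_1,\dots,x_m\}$. The set $N$ consists of $A=\{a_c\mid c\in C\}$ and the layers
$$L_0=\{r\},\qquad L_i=\{x_i,\bar x_i\}\quad(1\le i\le m),\qquad L_{m+1}=S,$$
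where $S$ is a set of $\mu$ new individuals. The profile is given by

1. $Q(r)=N\setminus A$;
2. $Q(a)=L_{i-1}$ for $a\in L_i$ and $1\le i\le m+1$;
3. $Q(a_c)=N\setminus c$ for $c\in C$.

Only $r$ and the members of $A$ are self-qualifying, and members of $A$ qualify nobody outside $A$. Therefore
$$T\cap A\ne\emptyset\quad\Longrightarrow\quad f(T)\subseteq A.\tag{2}$$
In particular, $S\not\subseteq f(N)$.

$(\Rightarrow)$ Given a satisfying assignment, let $W$ consist of $A$ and the true literals. Every $a_c$ is disqualified by a true literal, so $W$ has no root. The other side $U$ has root $r$ and meets every layer, so $f(U)=U$. Hence $f(V)=U\supseteq S$.

$(\Leftarrow)$ Let $(U,W)$ be a solution. By (2), $V\cap A=\emptyset$. Pick $w\in S$, and assume by symmetry that $w\in f(U)$. Then (2) gives $A\subseteq W$, and in turn $f(W)\subseteq A\cap V=\emptyset$. So no $a_c$ is a root of $W$, which means that $W$ contains a literal of every clause.

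The root of $U$ can only be $r$. A path from $r$ to $w$ in $U$ meets every layer, so $U$ contains $x_i$ or $\bar x_i$ for every $i$. Thus $(\ast)$ holds. ∎

This reduction uses many self-qualifying individuals. When $S$ may be large, we can say exactly how many are needed. The algorithm below guesses roots, as do the algorithms for GCDI and GCAI in [11, 13].

**Theorem 4.** *GCPI for $f^{CSR}$, with no restriction on $|S|$, is polynomial-time solvable on profiles with at most three self-qualifying individuals. It is NP-complete on profiles with exactly four.*

*Proof.* **At most three self-qualifying individuals.** The algorithm tests the partitions $(U',W')$ given by the following polynomially many sets $W'$.

(A) $W'=D(u)\cup Y$, where $u\in N$, $Y\subseteq N$ and $|Y|\le3$.

(B) $W'=D(r)\cup(M\setminus R)$, where $r\ne v$ are self-qualifying. Here $R$ is the set of individuals reachable from $r$ in $Q(r)\setminus\{v\}$, and $M$ is the set of members of $Q(r)\cap Q(v)$ who qualify nobody in $D(r)$.

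Let $(U,W)$ be a solution, and let $r$ be a root of $V$. We show that one of the tested partitions is a solution.

*Case 1: some side, say $W$, has no root.* Then $S\subseteq f(U)$. Let $u$ be a root of $U$. For each self-qualifying member of $W$, choose one of her disqualifiers in $W$, and let $Y$ be the set of those chosen. The set $W'$ in (A) satisfies $Y\subseteq W'\subseteq W$, so it has no root. Since $U\subseteq U'\subseteq Q(u)$, Lemma 2 gives $f(V')=f(U')\supseteq f(U)\supseteq S$.

*Case 2: both sides have roots, and $r$ is not a root of her side.* A root of $U$, a root of $W$, and $r$ are then three distinct self-qualifying members of $V\subseteq Q(r)$. So $D(r)$ has no self-qualifying member, and hence no root. Option (A) with $u=r$ and $Y=\emptyset$ gives $f(V')=f(Q(r))\supseteq f(V)\supseteq S$.

*Case 3: both sides have roots, and $r$ is a root of her side, say $U$.* Let $v$ be a root of $W$, and consider (B). We have $D(r)\subseteq W$ and $f(W)\subseteq V\subseteq Q(r)$. So no member of $f(W)$ qualifies a member of $D(r)$, and therefore $f(W)\subseteq M$. In particular $v\in M\setminus R$.

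As $W'\subseteq Q(v)$, the individual $v$ is a root of $W'$. No member of $M$ qualifies a member of $D(r)$, so $f(W')\subseteq M\subseteq Q(r)$. On the other side, $R\subseteq U'\subseteq Q(r)\setminus\{v\}$ gives $f(U')=R$. Also $f(U)\subseteq R$, because $U\subseteq Q(r)\setminus\{v\}$.

Now let $a\in f(W)$, and take a path from $v$ to $a$ in $f(W)$. If the path avoids $R$, it lies in $W'$, so $a\in f(W')$. Otherwise, its final segment starting from a member of $R$ lies in $Q(r)\setminus\{v\}$, so $a\in R=f(U')$. We conclude that $V\subseteq V'\subseteq Q(r)$, and Lemma 2(c) gives $S\subseteq f(V')$.

**Four self-qualifying individuals.** Let $(X,C)$ be a 3-SAT instance. The individuals are $z,r,u,v$, the literals, an individual $a_x$ for each variable, and an individual $a_c$ for each clause. Let $S=N\setminus\{z\}$. The profile is as follows.

| individual | qualifies exactly |
|---|---|
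| $z$ | $z,v$ |
| $r$ | $r,v$ |
| $u$ | $r,u$, and all literals |
| $v$ | $r,u,v$, and all literals |
| literal $\ell\in\{x,\bar x\}$ | $r,u,v,a_x$, and all $a_c$ with $\ell\in c$ |
| $a_x$ | $r,u$ |
| $a_c$ | $r,v$ |

The self-qualifying individuals are $z,r,u,v$, and $Q(r)=S$. Nobody is qualified by both $z$ and an individual $a_x$, so $f(N)=\emptyset$.

$(\Rightarrow)$ Given a satisfying assignment, let $U$ consist of $u$, all $a_x$, and the false literals. Then $u$ is a root of $U$ and $f(U)=U$. Likewise, $v$ is a root of $W$ and $f(W)=W\setminus\{z\}$. So $V=S$, which has root $r$. Every other member of $S$ is reachable from $r$ in $S$ by way of $v$. Hence $f(V)=S$.

$(\Leftarrow)$ Let $(U,W)$ be a solution with $z\in W$. Since $S\subseteq V$ and $f(N)=\emptyset$, we have $V=S$. Thus $f(U)=U$ and $f(W)=W\setminus\{z\}$. As $f(\{z\})=\{z\}$, it follows that $W\ne\{z\}$. So $W$ has a root other than $z$. This root is qualified by $z$, and hence is $v$. Consequently, every $a_x$ lies in $U$.

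If $r$ were in $U$, she would be a root of $U$ who qualifies no other member of $U$. This would give $f(U)=\{r\}\ne U$. Hence $r\in W$, and the root of $U$ is $u$. Consequently, every $a_c$ lies in $W$.

All $a_x$ and $a_c$ survive, so each of them has a qualifier on her own side. This is $(\ast)$. ∎

In contrast to Theorem 3, the destructive goal is tractable. The reason is that repeatedly removing roots gives an order that determines a root for almost every relevant side.

**Theorem 5.** *DGCPI for $f^{CSR}$ is polynomial-time solvable.*

*Proof.* Put $H_0=\emptyset$. As long as $N\setminus H_{i-1}$ has a root, choose one, call her $h_i$, and put $H_i=H_{i-1}\cup\{h_i\}$. The process ends with a set $H_m$ whose complement $R$ has no root. Since $f(N)\ne\emptyset$, we have $m\ge1$, and everyone qualifies $h_1$.

For $1\le i\le m$, every individual outside $H_{i-1}$ qualifies all members of $H_i$. This has two consequences for every $T\subseteq N$.

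(P1) If $T$ meets $H_m$, the member of $T\cap H_m$ with the least index is a root of $T$.

(P2) If $f(T)\not\subseteq H_{i-1}$, then $T\cap H_i\subseteq f(T)$.

The algorithm tests the partitions $(U',W')$ given by the following sets $W'$.

(A) $W'=R$.

(B) For each $v\in N$, the set $W'=\{v\}\cup\{a\in Q(v)\mid\varphi(v,a)=0\}$.

(C) For each $1\le i\le m$ and $v\in N$, the set computed as follows. For $Z\subseteq H_i$, let $\Gamma(Z)$ be the set of individuals outside $H_i$ who are qualified by some member of $Z$. Start with $Z=\{h_i\}$. While some $a\in H_i\setminus Z$ starts a path that ends in $S$ and whose members other than $a$ all lie in $\Gamma(Z)$, add $a$ to $Z$. When this stops, put
$$W'=\{v\}\cup(H_i\setminus Z)\cup\Gamma(Z).$$

There are $O(n^2)$ candidates, each computable in polynomial time. Let $(U,W)$ be a solution. We show that some candidate is a solution.

*Case 1: some side, say $W$, has no root.* By (P1), $H_m\subseteq U$. For candidate (A), Lemma 2 gives $f(V')=f(H_m)\subseteq f(U)=f(V)$. So (A) is a solution.

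*Case 2: both sides have roots, and $f(V)\ne V$.* Assume that $h_1\in U$. Then $h_1$ is a root of both $U$ and $V$, so $f(U)\subseteq f(V)$. If $f(V)$ met $f(W)$, Lemma 2(b) would give $f(V)=V$. Hence $f(V)=f(U)$, and no member of $f(U)$ qualifies a member of $f(W)$.

Consider (B) for a root $v$ of $W$. Then $f(W')=\{v\}$. Also $h_1\in U'$, because $v\ne h_1$ and $v$ qualifies $h_1$.

Suppose that a member of $f(U)$ qualifies some $a\notin f(U)$. Then $a\in W\setminus f(W)$. So $a$ qualifies $v$ and $v$ disqualifies $a$, which gives $a\in W'$. Thus no path in $U'$ starting at $h_1$ leaves $f(U)$, and $V'\subseteq f(U)\cup\{v\}$. Finally, $h_1$ is a root of $V'$, and no member of $f(U)$ qualifies $v$. Hence $f(V')\subseteq f(U)=f(V)$, and (B) is a solution.

*Case 3: both sides have roots, and $f(V)=V$.* Now $S\cap V=\emptyset$. If $S\subseteq R$, then (A) is a solution. Otherwise $S$ contains some $h_p$. She is eliminated, so by (P2) her side $T$ satisfies $f(T)\subseteq H_{p-1}$.

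We can therefore take the least $i$ such that $H_i$ contains $f(U)$ or $f(W)$, say $f(U)$. Both sets are nonempty, so $i\ge1$. Neither is contained in $H_{i-1}$, so $h_i\in f(U)$, and (P2) gives
$$f(U)=U\cap H_i,\qquad W\cap H_i\subseteq f(W).\tag{3}$$
Consider (C) for this $i$ and a root $v$ of $W$. By (3), $Z\subseteq f(U)$ implies $\Gamma(Z)\subseteq W$.

We claim that $Z\subseteq f(U)$ throughout the computation. This holds at the start. Suppose that $a$ is the first individual outside $f(U)$ to be added. By (3), $a\in f(W)$. The path that caused her addition lies in $W$, so it ends in $S\cap f(W)$. This contradicts $S\cap V=\emptyset$ and proves the claim.

From now on, $Z$ denotes the final set. Since $v\notin Z$, we have $U'\cap H_i=Z$, so $Z$ contains a root of $U'$ by (P1). No member of $Z$ qualifies a member of $U'\setminus Z$. Hence $f(U')\subseteq Z\subseteq f(U)$, and $f(U')$ is disjoint from $S$.

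The set $K=\{v\}\cup(H_i\setminus Z)$ contains a root of $W'$. If $Z\ne H_i$, this follows from (P1). If $Z=H_i$, then $W'\subseteq W$ and $v$ is a root.

Suppose that $f(W')$ meets $S$. Take a path in $W'$ from a root in $K$ to a member of $S$, and let $a$ be its last member in $K$. All later members lie in $\Gamma(Z)$. If $a\in H_i\setminus Z$, the computation would not have stopped. If $a=v$, the rest of the path lies in $W$, so $f(W)$ meets $S$. Both are impossible. Thus $V'\cap S=\emptyset$, and (C) is a solution. ∎

## 5 Bounded group size and parameterized complexity

For every rule considered here, GCAI and GCDI are fixed-parameter tractable with respect to $|S|$ (see [11, Theorems 7–9] and [13, Theorems 2 and 3]). Our results show that partitioning behaves differently.

**Corollary 1.** *Let $f$ be a fixed consent rule, $f^{CSR}$, or $f^{LSR}$. Unless $\mathrm P=\mathrm{NP}$, GCPI for $f$ is fixed-parameter tractable with respect to $|S|$ if and only if $f$ is immune to it. Under ETH, none of the NP-complete cases in Table 1 can be solved in time $2^{o(n)}$.*

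*Proof.* For immune rules the problem is trivial. For all other rules it is NP-complete with $|S|=2$, by Theorems 2 and 3. For fixed $s,t,\mu$, the reductions in these theorems create $O(|X|+|C|)$ individuals, which gives the second claim. ∎

Finally, we let $t$ be part of the input and show that the quadratic exponent in Theorem 1 is needed.

**Theorem 6.** *For every fixed $s\ge1$, GCPI for $f^{(s,t)}$ with $|S|=1$ is W[1]-hard with respect to $t$. Under ETH, it cannot be solved in time $\gamma(t)\,n^{o(t^2)}$ for any computable function $\gamma$.*

*Proof.* Take an MIS instance with $k$ classes. Let $t\ge4$ be the least integer with $(t-3)(t-1)\ge k$, so that $t^2=O(k)$. Add classes consisting of one isolated vertex until there are exactly $(t-3)(t-1)$ classes, and turn every class into a clique. Neither step changes the answer.

Group the classes into disjoint blocks $Y_1,\dots,Y_{t-3}$, each the union of $t-1$ classes. The answer is YES if and only if some independent set has at least $t-1$ vertices in every block.

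Make every vertex a stable individual. Add an individual $w$, a stable individual $h$, a set $P$ of $t-2$ stable individuals, and a set $G=\{g_0,\dots,g_{t-3}\}$. Add also a set $O$ with one individual $a_{xy}$ for each edge $\{x,y\}$. Put $S=\{w\}$ and
$$D(w)=\{w\}\cup P\cup G\cup O,\qquad D(g_0)=G\cup\{w,h\},$$
$$D(g_i)=\{g_i\}\cup Y_i\quad(1\le i\le t-3),\qquad D(a_{xy})=\{a_{xy},x,y\}\cup P.$$
Nobody is self-qualifying, so $s$ plays no role. We have $w\notin f(N)$, because $|D(w)|\ge2t-3\ge t$.

The individual $w$ is an anchor with sets $P,G,O$. By Lemma 1, a partition $(U,W)$ with $w\in U$ is a solution if and only if the following conditions hold:

1. $G\subseteq U$ and $P\cup O\subseteq W$;
2. $h\in U$, so that $g_0$ is eliminated;
3. $|Y_i\cap U|\ge t-1$ for $1\le i\le t-3$, so that $g_i$ is eliminated;
4. every edge $\{x,y\}$ has an endpoint in $W$, so that $a_{xy}$ is eliminated.

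Conditions 1 and 2 do not involve the vertices. Conditions 3 and 4 say that the vertices in $U$ form an independent set with at least $t-1$ vertices in every block. So the two instances are equivalent. The reduction takes polynomial time and $t^2=O(k)$, which gives both claims. ∎

## 6 Conclusion

Theorem 3 completes the classification of constructive group control in [11], and Theorems 1–3 refine its partitioning row to every fixed size of $S$. Among the rules considered that are not immune, only the consent rules with $s\le2$ admit a polynomial-time case of this kind, and only for $|S|=1$, unless $\mathrm P=\mathrm{NP}$. For $f^{CSR}$, constructive control by partitioning is NP-complete, while destructive control is polynomial-time solvable.

Two questions remain. Theorem 3 bounds $|S|$, whereas Theorem 4 bounds the number of self-qualifying individuals. We do not know the complexity of GCPI for $f^{CSR}$ when both are bounded and at least four individuals qualify themselves. It would also be interesting to extend Table 1 to quotas proportional to the size of the set being evaluated, a model suggested in [11].

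## References

1. J. J. Bartholdi III, C. A. Tovey, M. A. Trick. How hard is it to control an election? *Mathematical and Computer Modelling* 16, 27–40 (1992).
2. N. Boehmer, R. Bredereck, D. Knop, J. Luo. Fine-grained view on bribery for group identification. *IJCAI 2020*, 67–73.
3. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh. *Parameterized Algorithms*. Springer (2015).
4. D. Dimitrov, S. C. Sung, Y. Xu. Procedural group identification. *Mathematical Social Sciences* 54, 137–146 (2007).
5. G. Erdélyi, C. Reger, Y. Yang. The complexity of bribery and control in group identification. *Autonomous Agents and Multi-Agent Systems* 34, article 8 (2020).
6. G. Erdélyi, Y. Yang. Microbribery in group identification. *Theory of Computing Systems* 70, article 26 (2026).
7. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 512–530 (2001).
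8. E. Junker. Manipulative attacks and group identification. arXiv:2203.16151 (2022).
9. A. Kasher, A. Rubinstein. On the question "Who is a J?": A social choice approach. *Logique et Analyse* 160, 385–395 (1997).
10. D. Samet, D. Schmeidler. Between liberalism and democracy. *Journal of Economic Theory* 110, 213–233 (2003).
11. Y. Yang, D. Dimitrov. How hard is it to control a group? *Autonomous Agents and Multi-Agent Systems* 32, 672–692 (2018). arXiv:1606.03366.
12. Y. Yang, D. Dimitrov. Group control for consent rules with consecutive qualifications. *Mathematical Social Sciences* 121, 1–7 (2023).
13. Y. Yang, D. Dimitrov. Group control for procedural rules: parameterized complexity and consecutive domains. *Frontiers of Computer Science* 18(3) (2024). arXiv:2203.16872.
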